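# Local Learning Can Match Self-Supervised Backpropagation Throughout Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zihan et al. (2026) proved that layerwise self-supervised rules (local-SSL) compute the gradient of end-to-end backpropagation (global BP-SSL) in linear networks with square orthonormal weights. Any non-zero gradient destroys this hypothesis, so their theorem describes one instant of training. We extend the equivalence to training trajectories, still without any signal from higher layers. In linear networks, one additional Hebbian lateral matrix per layer makes the two gradient flows identical. This holds from isometric weights and from balanced weights of arbitrary widths, and the rule reduces to the original one at orthonormal weights. A second lateral matrix handles layer normalization or a slowly learned projection. In non-linear networks whose widths expand, a Hebbian rule follows BP-SSL with vanishing error for any fixed number of feature-learning steps. Converse results show that, for standard random initializations, neither isometry nor expansion can be dropped.

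## 1. Introduction

Backpropagation (BP) tells each synapse how it affects a loss computed many layers away. The circuit that would deliver this information is a main objection to BP as a model of cortical plasticity. Local-SSL rules such as CLAPP (Illing et al., 2021) and Forward-forward (Hinton, 2022) avoid that circuit by giving each layer its own contrastive loss.

Zihan et al. (2026, Theorem 3.1) found a case where nothing is lost. If the network is linear and its weight matrices are square and orthonormal, the layerwise and end-to-end gradients coincide. They assume that a trainable projection is always at its optimum, and they leave normalized and non-linear networks unresolved. Moreover, orthonormality is lost as soon as learning starts (Section 4).

This raises two questions. (1) Can a layer that never hears from higher layers keep computing its BP gradient while those layers change? (2) Can it do so in a non-linear network? We answer both with new local rules.

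- *Linear networks.* A lateral Hebbian rule reproduces the gradient flow of BP-SSL exactly (Theorem 3.3). The earlier theorem is the case of orthonormal weights at time zero. For independent, rotation-invariant layers, our condition on the initialization is necessary (Proposition 3.4).
- *Normalization and timescales.* Exact equivalence extends to Forward-forward with layer normalization, and to CLAPP with its projection learned at any finite rate (Theorem 3.5).
- *Non-linear networks.* With expanding widths, a local rule follows BP-SSL for any fixed depth and number of steps (Theorem 3.6). For tanh networks with expansion ratio $r$, the error is of order $r^{-1/2}$. From Gaussian weights, no rule without feedback achieves a smaller order (Proposition 3.7).

## 2. State of the Art

**Local approximations of BP.** Feedback weights can be aligned with forward weights by giving both the same increments (Kolen & Pollack, 1994; Akrout et al., 2019). Our lateral rule adapts this idea. Caillon et al. (2025) recover BP with forward passes in orthogonal linear networks. Casnici et al. (2026) recover it along trajectories of general linear networks, using infinitely fast direct feedback weights. Boopathy & Fiete (2022) treat wide networks in the kernel regime. All these methods deliver an output error to the hidden layers.

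Without such a signal, the strongest equivalence we know is that of Zihan et al. (2026). Wu et al. (2026) analyze failure modes of unmodified Forward-forward. Mansur & Zylberberg (2026) report that width helps greedy SSL approach end-to-end performance.

**Training dynamics of deep networks.** The conservation of $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ in linear networks is classical (Saxe et al., 2014; Arora et al., 2018; Du et al., 2018). Arora et al. use it to express products of balanced weights as matrix powers, and Dominé et al. (2024) study scalar imbalances. We turn these identities into learning rules.

The recursion in Section 3.3 is a version of the infinite-width equations of Yang & Hu (2021) and Bordelon & Pehlevan (2022), with the backward Gaussian field absent. Our proofs use coupling to independent particles (Sznitman, 1991) and Gaussian conditioning (Bolthausen, 2014). Our contribution there is the resulting local rule and its matching error bounds.

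## 3. Local-SSL follows global BP-SSL

Consider a network with widths $n_0,\dots,n_L$. The columns of $X\in\mathbb R^{n_0\times N}$ are the positive, negative and reference inputs of a batch. Put
$$Z_0=X,\qquad H_l=W_lZ_{l-1},\qquad Z_l=\rho_l(H_l),\qquad \rho_l(h)=n_l^{-1/2}\rho(n_l^{1/2}h).$$
For linear and ReLU neurons, $\rho_l=\rho$. Unmarked norms and inner products are Frobenius.

Given an error matrix $D_l$, layer $l$ descends along $E_lZ_{l-1}^\top$, where $E_l=\rho_l'(H_l)\odot D_l$. Global BP-SSL obtains $D_L$ from the top loss and sets $D_{l-1}=W_l^\top E_l$. We write $\nabla_l$ for its gradient.

The losses of Zihan et al. (2026) have the form
$$\mathbf L=\sum_j f(s_j)+\lambda\|B\|^2,\qquad s_j=\langle Z_LP_jZ_L^\top,B\rangle, \tag{1}$$
with $f$ convex and differentiable and $\lambda>0$. The fixed $N\times N$ matrix $P_j$ selects one signed pair of samples (their type 2) or a difference of two pairs (type 1). Forward-forward has $B=I$ and diagonal $P_j$. CLAPP uses the minimizing $B$. With $\Gamma=-\sum_jf'(s_j)P_j$,
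$$D_L=-BZ_L\Gamma^\top-B^\top Z_L\Gamma . \tag{2}$$
The second term is dropped if references are treated as constants. We allow either convention.

A loss is a *Gram loss* if $D_L=Z_L\,S(Z_L^\top Z_L)$ for some map $S$ from positive semidefinite matrices to $N\times N$ matrices. It is *regular* if $S$ is locally Lipschitz. We extend $S$ to all symmetric matrices by projecting its argument onto the semidefinite cone.

**Lemma 3.1.** *With $B=I$ or the minimizing $B$, (1) is a Gram loss. It is regular if $f$ is $C^2$.*

The proof is in Appendix A.1. InfoNCE on inner products is also a regular Gram loss.

A rule is *feedback-free* if its update of $W_l$ depends only on the batches seen so far, on $W_1(0),\dots,W_l(0)$, and on independent private randomness. It may know the loss, the widths and the law of the initialization.

### 3.1 Exact trajectories in deep linear networks

Let $\rho$ be the identity and fix constants $\beta_2,\dots,\beta_L$. Give each layer $l<L$ a symmetric lateral matrix $A_l\in\mathbb R^{n_l\times n_l}$, and define
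$$G_l=\prod_{k=l+1}^{L}\bigl(A_l+(\beta_k-\beta_{l+1})I\bigr),\qquad D_l^{\rm loc}=G_lZ_l\,S(Z_l^\top G_lZ_l), \tag{3}$$
with $G_L=I$. The local rule is
$$\dot W_l=-D_l^{\rm loc}Z_{l-1}^\top,\qquad \dot A_l=-D_l^{\rm loc}Z_l^\top-Z_l(D_l^{\rm loc})^\top. \tag{4}$$

**Definition 3.2.** Let $V_1=\mathbb R^{n_1}$ and $V_l=\operatorname{range}(W_l\cdots W_2)$. A state $(W,A)$ is *matched* if, for every $v\in V_l$,
$$A_lv=W_{l+1}^\top W_{l+1}v\quad(1\le l<L),$$
$$A_lv=W_lW_l^\top v+(\beta_{l+1}-\beta_l)v\quad(2\le l<L).$$

There are two main examples.

- *Isometric weights.* Here $W_1$ is arbitrary, $W_l^\top W_l=\beta_lI$ for $l\ge2$, and $A_l=\beta_{l+1}I$. The second condition holds because $W_lW_l^\top$ acts as $\beta_l$ on the range of $W_l$.
- *Balanced weights.* Here $W_{l+1}^\top W_{l+1}=W_lW_l^\top=A_l$ and all $\beta_l$ are equal. The widths are arbitrary.

In both cases $A_l$ is initialized without looking at higher layers, so (4) is feedback-free.

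**Theorem 3.3.** *Consider a deep linear network with a Gram loss.*

*(a) In every matched state, for every batch and layer,*
$$\text{(local-SSL)}\qquad D_l^{\rm loc}Z_{l-1}^\top=\nabla_l\qquad\text{(global BP-SSL)}.$$

*(b) Suppose the loss is regular, the batches $X(t)$ are piecewise continuous, and the initial state is matched. Then (4) stays matched and has the same weights as the BP-SSL flow $\dot W_l=-\nabla_l$, for as long as that flow exists.*

*Proof.* (a) Put $Q_1=I$, $Q_l=W_l\cdots W_2$ and $C_k=A_1+(\beta_k-\beta_2)I$. We claim that
$$W_{l+1}^\top Q_{l+1}=A_lQ_l=Q_lC_{l+1}\qquad(l<L). \tag{5}$$
The first equality is the first matching condition. The second is trivial for $l=1$. For $l\ge2$, the second matching condition and induction give
$$A_lQ_l=W_l(W_l^\top Q_l)+(\beta_{l+1}-\beta_l)Q_l=Q_lC_l+(\beta_{l+1}-\beta_l)Q_l=Q_lC_{l+1}.$$

Let $R=W_L\cdots W_{l+1}$. Repeated use of (5) yields
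$$R^\top RQ_l=R^\top Q_L=Q_lC_{l+1}\cdots C_L=G_lQ_l.$$
Since $Z_l=Q_lZ_1$, we get $R^\top Z_L=G_lZ_l$ and $Z_L^\top Z_L=Z_l^\top G_lZ_l$. The BP error $D_l=R^\top Z_LS(Z_L^\top Z_L)$ therefore equals $D_l^{\rm loc}$.

(b) Let $W(t)$ be the BP flow, and let $V_l^0$ be the subspaces at time zero. Consider the linear space $\mathcal W$ of weights satisfying
$$W_lV_{l-1}^0\subseteq V_l^0,\qquad W_l^\top V_l^0\subseteq V_{l-1}^0\qquad(2\le l\le L).$$
By (5), $W(0)\in\mathcal W$. At a point of $\mathcal W$, the columns of $Z_l$ lie in $V_l^0$. So do those of $D_l$, by downward induction from $D_L=Z_LS$. Hence $(D_lZ_{l-1}^\top)_l\in\mathcal W$. The vector field is locally Lipschitz, so the flow stays in $\mathcal W$. In particular $V_l(t)\subseteq V_l^0$.

From $Z_l=W_lZ_{l-1}$ and $D_l=W_{l+1}^\top D_{l+1}$ we obtain
$$\frac{d}{dt}\,W_lW_l^\top=-D_lZ_l^\top-Z_lD_l^\top=\frac{d}{dt}\,W_{l+1}^\top W_{l+1}. \tag{6}$$
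Define $A_l(t)$ by integrating this common derivative from $A_l(0)$. Then $A_l-W_{l+1}^\top W_{l+1}$ and $A_l-W_lW_l^\top$ are constant. The matching identities thus persist on $V_l^0$, and so on $V_l(t)$. By (a), $(W(t),A(t))$ solves (4). That system is locally Lipschitz, so this is its only solution. ∎

*Comments.* (i) At orthonormal weights, $\beta_l=1$ and $G_l=I$. Rule (3) is then the original local-SSL rule, and part (a) is Theorem 3.1 of Zihan et al. (2026).

(ii) Every linear map that the architecture can express has a balanced factorization, obtained by taking $L$-th roots of its singular values. Thus the theorem covers all such maps, whatever their rank or conditioning.

(iii) When $G_l\succeq0$, (3) is the error of the original loss evaluated on $G_l^{1/2}Z_l$, with $G_l$ held constant. For Forward-forward, the goodness $\|z\|^2$ becomes $z^\top G_lz$.

(iv) For a fixed batch and step size $\eta$, the two algorithms are Euler schemes for flows with the same weights. They differ by $O(\eta)$ on compact intervals of existence.

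For independently drawn layers, the isometric case exhausts what is possible.

**Proposition 3.4.** *Let the initial matrices be independent, with a product that is not almost surely zero. For $l\ge2$, let the law of $W_l(0)$ be invariant under right multiplication by orthogonal matrices. The following are equivalent.*

1. *For every regular Gram loss, some feedback-free rule almost surely reproduces all BP-SSL gradients along the flow, for every stream of batches.*
2. *There are constants $\beta_l>0$ with $W_l(0)^\top W_l(0)=\beta_lI$ almost surely for all $l\ge2$.*

The proof is in Appendix A.2. In particular, independent random semi-orthonormal layers of shrinking width require feedback, whereas balanced layers of the same widths do not.

### 3.2 Layer normalization and slow projections

We next treat two linear architectures whose top loss contains a matrix with its own dynamics.

- **Slow CLAPP.** The loss is (1) with $f\in C^2$. The projection follows $\dot B=-\alpha\,\partial\mathbf L/\partial B$ from $B(0)=0$, for any $\alpha>0$. Set $m=L$.
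- **Normalized Forward-forward.** Each layer scales its input columns to unit length before applying $W_l$. The inputs are non-zero. The loss is a $C^2$ function $h(s)$ of the top goodnesses $s_\mu=\|z_{L,\mu}\|^2$. Set $m=L-1$.

With normalization, the unmodified equivalence is false. If $W_L$ is orthonormal, every top goodness equals one regardless of the lower weights. Their BP gradients vanish, while their layerwise gradients generally do not.

Give each layer $l\le m$ two lateral matrices, with $A(0)=I$ and $M(0)=0$. Write $Z=Z_l$, $p=m-l$ and $G=A^p$. For slow CLAPP, compute $\Gamma$ from the scores $s_j=\langle ZP_jZ^\top,GMG\rangle$ and set
$$\Psi=-MGZ\Gamma^\top-M^\top GZ\Gamma,\qquad F=\alpha(Z\Gamma Z^\top-2\lambda M). \tag{7}$$
The second term of $\Psi$ is dropped whenever it is dropped in (2). For normalized Forward-forward, set
$$Y=Z+MGZ,\qquad s_\mu=\frac{z_\mu^\top Gy_\mu}{z_\mu^\top Gz_\mu},\qquad \Lambda=\operatorname{diag}\Bigl(\frac{\partial_\mu h(s)}{z_\mu^\top Gz_\mu}\Bigr),$$
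$$\Psi=2(Y-Z\operatorname{diag}s)\Lambda,\qquad F=-2(Y\Lambda Z^\top+Z\Lambda Y^\top). \tag{8}$$
In both cases, use (4) with $D_l^{\rm loc}=G\Psi$, together with
$$\dot M=F+\Omega M+M\Omega^\top,\qquad \Omega=\sum_{i=0}^{p-1}A^{p-1-i}\Psi Z^\top A^i. \tag{9}$$
In the normalized network, $Z_{l-1}$ in (4) means the normalized input, and layer $L$ descends its own loss.

**Theorem 3.5.** *In either architecture, start from square orthonormal weights. The feedback-free rule above has the same weights as the global BP-SSL flow for as long as that flow exists.*

The proof is in Appendix A.3.

### 3.3 Expanding non-linear networks

We now use steps $W_l(t+1)=W_l(t)-\eta E_l(t)Z_{l-1}(t)^\top$ on batches $X(0),\dots,X(T-1)$. The local error of each neuron will be a linear combination of its own present and past activities:
$$D_l^{\rm loc}(t)=\sum_{s\le t}Z_l(s)\,S_l(s,t). \tag{10}$$
This is the error of the layerwise loss $-\sum_\mu z_\mu^\top c_\mu$, whose references $c_\mu$ are the columns of $-D_l^{\rm loc}$, held constant.

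The $N\times N$ matrices $S_l(s,t)$ are deterministic. To define them, put $K_0(s,t)=X(s)^\top X(t)$. Let $g_l(t)\in\mathbb R^{1\times N}$ be a centered Gaussian process with $\mathbb E[g_l(s)^\top g_l(t)]=K_{l-1}(s,t)$. At time $t$, compute for $l=1,\dots,L$
$$a_l(t)=g_l(t)-\eta\sum_{s<t}e_l(s)K_{l-1}(s,t),\qquad K_l(s,t)=\mathbb E\bigl[\rho(a_l(s))^\top\rho(a_l(t))\bigr]. \tag{11}$$
Set $S_L(t,t)=S(K_L(t,t))$ and $S_L(s,t)=0$ for $s<t$. Then compute for $l=L,\dots,1$
$$e_l(t)=\rho'(a_l(t))\odot\sum_{s\le t}\rho(a_l(s))S_l(s,t),$$
$$S_{l-1}(s,t)=\Theta_l(s,t)-\eta\,\mathbf 1_{s<t}\,\mathbb E[e_l(s)^\top e_l(t)], \tag{12}$$
where $(\Theta_l(s,t))_{s\le t}$ is any minimizer of $\mathbb E\|e_l(t)-\sum_{s\le t}g_l(s)\Theta_l(s,t)\|^2$.

These coefficients depend on the data only through inner products of inputs already seen. They involve no weights and no widths, so (10) is feedback-free.

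Let $\rho$ be Lipschitz, non-constant, and $C^1$ outside a finite set of kinks, where we set $\rho'=0$. We use the following condition.

**(K)** No coordinate of any $a_l(t)$ has an atom at a kink of $\rho$.

It is automatic for tanh, softplus and GELU. For ReLU it holds, for example, when the $NT$ inputs are linearly independent (Appendix A.4).

**Theorem 3.6.** *Fix $L$, $T$, $\eta$, the batches and a regular Gram loss, and assume (K). Draw the $W_l(0)$ independently, either with i.i.d. $\mathcal N(0,1/n_l)$ entries or uniformly among matrices with orthonormal columns. Run (10) and global BP-SSL from these weights. As*
$$\varepsilon=\max_{1\le l\le L}\sqrt{n_{l-1}/n_l}\longrightarrow0,$$
*we have, in probability,*
$$\max_{l\le L,\;t\le T}\bigl\|W_l^{\rm loc}(t)-W_l^{\rm BP}(t)\bigr\|\longrightarrow0 .$$
*If $\rho$ is bounded with Lipschitz derivative, this maximum is $O_P(\varepsilon)$. Moreover, for $t<T$,*
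$$\|\nabla_l(t)\|^2\longrightarrow\kappa_l(t):=\bigl\langle\mathbb E[e_l(t)^\top e_l(t)],K_{l-1}(t,t)\bigr\rangle .$$

Here $O_P(\varepsilon)$ means that the ratio to $\varepsilon$ is bounded in probability. Whenever $\kappa_l(t)>0$, the two updates have non-vanishing size and their cosine similarity tends to one. The displacement of a neuron in (11) does not shrink with width, so this is a feature-learning regime.

Expansion is needed already at the first step.

**Proposition 3.7.** *Use the Gaussian initialization and let $X(0)$ have linearly independent columns. Let $n_1,\dots,n_L\to\infty$ in any manner. There is $c>0$ such that, for each $l<L$, any feedback-free estimate $U_l$ of the first gradient satisfies*
$$\|U_l-\nabla_l(0)\|\ \ge\ c\,\min\bigl\{1,\sqrt{n_l/n_{l+1}}\bigr\}\,\|\nabla_l(0)\|$$
*with probability tending to one.*

For tanh networks with $n_l=r^ln_0$, the two bounds match at order $r^{-1/2}$ whenever $\kappa_l(0)>0$ for some $l<L$. The proofs are in Appendices A.4 and A.5.

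## 4. Worked examples

**Orthonormality lasts one instant.** For Forward-forward and CLAPP, $S$ is symmetric (Appendix A.1). At square orthonormal weights, $\nabla_l=W_lZ_{l-1}SZ_{l-1}^\top$. Hence
$$\frac{d}{dt}W_l^\top W_l=-2W_l^\top\nabla_l,$$
which is non-zero whenever the gradient is.

The unmodified rule can then leave the BP trajectory. Take a chain of $L\ge2$ scalar weights, all initially one, with input one and loss $z^2/2$. BP gives $\dot w=-w^{2L-1}$ in each layer, so
$$w(t)=\bigl(1+(2L-2)t\bigr)^{-1/(2L-2)}.$$
The unmodified local rule gives $w_1(t)=e^{-t}$. Rule (4) gives $A_1=w_1^2$ and $\dot w_1=-w_1^{2L-1}$, as BP does.

**Unmodified Forward-forward with ReLU.** Take $\rho(a)=\sqrt2\max(a,0)$, non-zero inputs, no normalization and $T=1$. The diagonal of $K_l(0,0)$ is positive and the same in all layers, so (K) holds. The matrix $S$ is diagonal and depends only on this diagonal.

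Now $\rho'(g)\rho(g)=g+|g|$, and $|g|$ is uncorrelated with every linear function of a centered Gaussian vector containing $g$. We may therefore take $S_l(0,0)=S$ in every layer. Thus the first update of the *unmodified* rule converges to the BP gradient in expanding ReLU networks.

## 5. Discussion

A layer needs no feedback when the influence of higher layers is predictable. In linear networks, a conservation law makes it exactly predictable. In expanding non-linear networks, averaging over postsynaptic neurons makes it asymptotically predictable.

The non-linear result concerns the information that learning requires, and we do not claim that it gives an efficient algorithm. Computing (11) and (12) amounts to solving the infinite-width dynamics, with Gaussian integrals of dimension up to $NT$. Neurons store their past activities, the widths grow geometrically with depth, and the constants depend on $L$ and $T$. We report no experiments. Proposition 3.7 excludes equal gradients at constant width, but it does not exclude equal downstream accuracy.

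**Biological plausibility.** Writing $d$ for a column of $D_l^{\rm loc}$, the contribution of one sample to (4) is
$$\Delta W_{ij}\propto-d_i\,z_{l-1,j},\qquad \Delta A_{ij}\propto-(d_i\,z_{l,j}+z_{l,i}\,d_j).$$
Each synapse uses only variables of the two neurons it connects. Multiplication by $G_l$ takes $L-l$ passes through the same lateral connections. The entries of $S$ act as modulatory scalars shared by the layer. No transposed feedforward weights are used during training.

## References

- Akrout, M., Wilson, C., Humphreys, P., Lillicrap, T., Tweed, D. (2019). Deep learning without weight transport. arXiv:1904.05391.
- Arora, S., Cohen, N., Hazan, E. (2018). On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
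- Boopathy, A., Fiete, I. (2022). How to train your wide neural network without backprop. arXiv:2106.08453.
- Bordelon, B., Pehlevan, C. (2022). Self-consistent dynamical field theory of kernel evolution in wide neural networks. arXiv:2205.09653.
- Caillon, P., et al. (2025). Forward only learning for orthogonal neural networks of any depth.
- Casnici, D., Lefebvre, M., Apolinario, M., Dauwels, J., Frenkel, C. (2026). Learning to backpropagate via coupled direct feedback dynamics. arXiv:2612.16729.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Dominé, C., et al. (2024). From lazy to rich: exact learning dynamics in deep linear networks. arXiv:2409.14623.
- Du, S., Hu, W., Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Hinton, G. (2022). The forward-forward algorithm: some preliminary investigations. arXiv:2212.13345.
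- Illing, B., Ventura, J., Bellec, G., Gerstner, W. (2021). Local plasticity rules can learn deep representations using self-supervised contrastive predictions. *NeurIPS*.
- Kolen, J., Pollack, J. (1994). Backpropagation without weight transport. *IEEE ICNN*.
- Mansur, S., Zylberberg, J. (2026). Increasing width allows greedy layer-wise training to rival end-to-end backpropagation in self-supervised learning. arXiv:2610.00753.
- Saxe, A., McClelland, J., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.
- Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.* 1464.
- Wu, Z., Liu, H., Chen, T. (2026). The price of locality: why Forward-Forward underperforms backpropagation? arXiv:2609.33240.
- Yang, G., Hu, E. (2021). Feature learning in infinite-width neural networks. arXiv:2011.14522.
- Zihan, W. S., Delrocq, A., Gerstner, W., Bellec, G. (2026). Can local learning match self-supervised backpropagation? arXiv:2601.21683.

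## Appendix A. Proofs

We use one standard estimate (Davidson & Szarek, 2001, Theorem II.13). For $n\ge k$ and $u>0$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.

### A.1 Proof of Lemma 3.1

Write $Z=Z_L$ and $K=Z^\top Z$. If $B=I$, then $s_j=\langle P_j,K\rangle$, and (2) gives $S=-\Gamma^\top-\Gamma$.

Otherwise the loss is strongly convex in $B$, and its unique critical point satisfies $B=Z\Gamma Z^\top/(2\lambda)$. Its scores solve
$$s+\mathcal H(K)f'(s)=0,\qquad \mathcal H(K)_{ij}=\operatorname{tr}(P_i^\top KP_jK)/(2\lambda).$$
Conversely, each solution of this equation defines a critical point with those scores. The solution is therefore unique and depends only on $K$. By (2),
$$S=-(\Gamma K\Gamma^\top+\Gamma^\top K\Gamma)/(2\lambda).$$
In both formulas for $S$, the second term is dropped for constant references.

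The matrix $\mathcal H(K)$ is positive semidefinite, being a multiple of the Gram matrix of the $ZP_jZ^\top$. If $f\in C^2$, the Jacobian $I+\mathcal H(K)\operatorname{diag}f''(s)$ is invertible, because a product of two positive semidefinite matrices has non-negative eigenvalues. The implicit function theorem gives regularity. ∎

### A.2 Proof of Proposition 3.4

Statement 2 implies statement 1 by Theorem 3.3. For the converse, take the loss $\|z_L\|^2/2$ and a single input for which $z_L\ne0$ with positive probability. Let $\Phi_l=R^\top R$ with $R=W_L\cdots W_{l+1}$, so that $\nabla_l=\Phi_lz_lz_{l-1}^\top$ at time zero.

Fix $l<L$. The matrix $\Phi_l$ is independent of everything available to layer $l$, and $z_l,z_{l-1}$ are both non-zero with positive probability. Exactness and Fubini's theorem therefore give a fixed unit vector $u$ and a fixed vector $v$ with $\Phi_lu=v$ almost surely.

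For each orthogonal $O$, the matrix $O^\top\Phi_lO$ has the law of $\Phi_l$. Hence $\Phi_lOu=Ov$ almost surely. Choosing $O$ to fix $u$ and negate $u^\perp$ shows that $v=b_lu$ for a scalar $b_l$. Letting $Ou$ run over a basis gives $\Phi_l=b_lI$ almost surely.

We have $b_l>0$, since $z_L$ is not almost surely zero. Finally, $\Phi_L=I$ and $\Phi_{l-1}=W_l^\top\Phi_lW_l$ give $W_l^\top W_l=(b_{l-1}/b_l)I$ for $l\ge2$, with $b_L=1$. ∎

### A.3 Proof of Theorem 3.5

**Removing lower normalizations.** In the normalized network, the loss depends on the columns of $Z_m$ only through their directions. Deleting the normalizations in layers $1,\dots,m$ thus leaves it unchanged as a function of the weights.

The local updates are also unchanged. Multiplying one input column by $c>0$ multiplies the corresponding columns of $Z$ and $Y$ by $c$, the entry of $\Lambda$ by $c^{-2}$, and the column of $\Psi$ by $c^{-1}$. These factors cancel in (4), in $F$ and in $\Omega$. So we may assume that the first $m$ layers are linear.

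**Invertibility.** Follow the BP flow. By (6), $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for $l<m$, so $W_1,\dots,W_m$ share their singular values. Suppose $m\ge2$. While $W_m$ is invertible, $W_{m-1}^\top W_m^{-1}$ is orthogonal and
$$\frac{d}{dt}\log|\det W_m|=-\operatorname{tr}\bigl(Z_{m-2}^\top W_{m-1}^\top W_m^{-1}D_m\bigr).$$
The right side is bounded on compact intervals of existence, so the determinant never vanishes. Thus $R=W_m\cdots W_{l+1}$ is invertible for every $l\le m$. For $m=1$ this is trivial, since $R=I$.

**Local coordinates.** For CLAPP let $b=0$. For Forward-forward let $b=1$ and $B=W_L^\top W_L$. Define along the BP flow
$$A=W_lW_l^\top,\qquad M=R^{-1}(B-bI)R^{-\top}.$$
These have the required initial values. With $R_k=W_k\cdots W_{l+1}$ and $R_l=I$, balancedness gives $W_k^\top R_k=R_{k-1}A$ for $l<k\le m$, by induction on $k$. Consequently,
$$R_k^\top R_k=A^{k-l},\qquad BR=R(bI+MG),\qquad B^\top R=R(bI+M^\top G).$$
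Since $Z_m=RZ$, the local scores equal the top scores.

For CLAPP, $D_m$ is given by (2), and $\dot B=\alpha(Z_m\Gamma Z_m^\top-2\lambda B)$. For Forward-forward, $s_\mu=z_{m,\mu}^\top Bz_{m,\mu}/\|z_{m,\mu}\|^2$, and differentiation gives
$$D_m=2(BZ_m-Z_m\operatorname{diag}s)\Lambda,\qquad \dot B=-2\bigl(BZ_m\Lambda Z_m^\top+Z_m\Lambda Z_m^\top B\bigr).$$
In both cases, substitution yields $D_m=R\Psi$ and $\dot B=RFR^\top$. In particular the BP error is $D_l=G\Psi$, so $W_l$ and $A$ satisfy (4).

More generally, $D_k=R_kA^{m-k}\Psi$ and $Z_{k-1}=R_{k-1}Z$. The product rule gives
$$\dot R=-\sum_{k=l+1}^m W_m\cdots W_{k+1}\,D_kZ_{k-1}^\top R_{k-1}=-R\sum_{k=l+1}^mA^{m-k}\Psi Z^\top A^{k-1-l}=-R\Omega.$$
Thus $\frac{d}{dt}R^{-1}=\Omega R^{-1}$, and differentiating $M$ gives (9).

The BP flow therefore provides a solution of the local system. That system is locally Lipschitz near this solution, since its denominators equal $\|z_{m,\mu}\|^2>0$. Uniqueness completes the proof. ∎

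### A.4 Proof of Theorem 3.6

By induction, $a_l(t)$ and $e_l(t)$ are fixed measurable functions of $g_l(0),\dots,g_l(t)$ with at most linear growth. All their moments are finite. Let $K_l$ be the $NT\times NT$ matrix with blocks $K_l(s,t)$.

Let $\Xi_l$ be independent matrices with i.i.d. $\mathcal N(0,1/n_l)$ entries. Realize $W_l(0)$ as $\Xi_l$ in the Gaussian case, and as $\Xi_l(\Xi_l^\top\Xi_l)^{-1/2}$ in the orthonormal case. The singular value estimate gives
$$\|\Xi_l\|_{\rm op}=O_P(1),\qquad \|W_l(0)-\Xi_l\|_{\rm op}=O_P(\varepsilon).$$
Note that $n_l^{-1/2}\le\varepsilon$ for $l\ge1$, so we may assume $n_l\ge NT$.

**Step 1: independent neurons.** We construct matrices $\hat Z_l=(\hat Z_l(0),\dots,\hat Z_l(T-1))$, depending only on $\Xi_1,\dots,\Xi_l$, with $\hat Z_l^\top\hat Z_l=K_l$ exactly. Start with $\hat Z_0(t)=\bar Z_0(t)=X(t)$.

Given $\hat Z_{l-1}$, the rows of $\sqrt{n_l}\,\Xi_l\hat Z_{l-1}$ are independent copies of $g_l$. Evaluate $a_l(t)$, $\rho(a_l(t))$ and $e_l(t)$ on these rows and divide by $\sqrt{n_l}$. Call the resulting matrices $\bar H_l(t)$, $\bar Z_l(t)$ and $\bar E_l(t)$. Put $\bar D_l(t)=\sum_{s\le t}\bar Z_l(s)S_l(s,t)$. Then
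$$\bar Z_l=\rho_l(\bar H_l),\qquad \bar E_l=\rho_l'(\bar H_l)\odot\bar D_l.$$
By Chebyshev's inequality, the Gram matrices of $\bar Z_l$ and $\bar E_l$ are within $O_P(\varepsilon)$ of their expectations.

Write $\bar Z_l=O\bar K^{1/2}$, where $\bar K=\bar Z_l^\top\bar Z_l$ and $O$ has orthonormal columns. Set $\hat Z_l=OK_l^{1/2}$. Almost surely $\bar K$ vanishes on $\ker K_l$. On the orthogonal complement, $K_l$ is positive definite and the matrix square root is smooth near it. Hence
$$\|\hat Z_l-\bar Z_l\|=\|K_l^{1/2}-\bar K^{1/2}\|=O_P(\varepsilon). \tag{13}$$

**Step 2: the backward signal averages out.** Condition on $\hat Z_{l-1}$. The matrix $\Xi_l^\top\bar E_l(t)$ is the average of $n_l$ independent copies of $w\,e_l(t)$, where $w\sim\mathcal N(0,I_{n_{l-1}})$ and $g_l(s)=w^\top\hat Z_{l-1}(s)$.

Let $q=e_l(t)-\sum_{s\le t}g_l(s)\Theta_l(s,t)$ be the regression residual. Split $w$ into its projection onto the column span of $\hat Z_{l-1}(0),\dots,\hat Z_{l-1}(t)$ and the remainder. The projection is linear in $g_l(0),\dots,g_l(t)$, so it is orthogonal to $q$ by the normal equations. The remainder is centered and independent of $q$. Thus $\mathbb E[wq]=0$, and
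$$\mathbb E[w\,e_l(t)]=\sum_{s\le t}\hat Z_{l-1}(s)\Theta_l(s,t).$$
The mean squared deviation of the average is at most
$$n_l^{-1}\bigl(\mathbb E\|w\|^4\,\mathbb E\|e_l(t)\|^4\bigr)^{1/2}=O(n_{l-1}/n_l).$$
Together with (13), this gives
$$W_l(0)^\top\bar E_l(t)=\sum_{s\le t}\bar Z_{l-1}(s)\Theta_l(s,t)+O_P(\varepsilon). \tag{14}$$

Define $\bar W_l(t)=W_l(0)-\eta\sum_{s<t}\bar E_l(s)\bar Z_{l-1}(s)^\top$. Its operator norm is $O_P(1)$. Expand the following products and replace Gram matrices by their expectations. Equations (11)–(14) give
$$\bar W_l(t)\bar Z_{l-1}(t)=\bar H_l(t)+O_P(\varepsilon), \tag{15}$$
$$\bar W_l(t)^\top\bar E_l(t)=\bar D_{l-1}(t)+O_P(\varepsilon)\qquad(l\ge2). \tag{16}$$

**Step 3: both algorithms follow these neurons.** Write $\approx$ for a difference of norm $o_P(1)$. In the bounded smooth case, let it mean $O_P(\varepsilon)$. Fix either algorithm, and suppose that $W_l(s)\approx\bar W_l(s)$ for all $l$ and all $s\le t$. This holds at $t=0$.

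The maps $\rho_l$ share a Lipschitz constant. Upward induction with (15) therefore gives $H_l(s)\approx\bar H_l(s)$ and $Z_l(s)\approx\bar Z_l(s)$ for $s\le t$.

We claim that $D_l(t)\approx\bar D_l(t)$ implies $E_l(t)\approx\bar E_l(t)$. Drop the indices and put $\Delta=\rho_l'(H)-\rho_l'(\bar H)$. Then
$$E-\bar E=\rho_l'(H)\odot(D-\bar D)+\Delta\odot\bar D.$$
The first term is $\approx0$ because $\rho'$ is bounded.

In the bounded smooth case, the entries of $\bar D$ are $O(n^{-1/2})$ and $\rho_l'$ is $O(\sqrt n)$-Lipschitz. The second term is then $O(\|H-\bar H\|)$.

In general, Cauchy–Schwarz gives
$$\|\Delta\odot\bar D\|^4\le\Bigl(n^{-1}\sum_{i,\mu}\Delta_{i\mu}^4\Bigr)\Bigl(n\sum_{i,\mu}\bar D_{i\mu}^4\Bigr),$$
and the last factor has bounded expectation. With $\omega_\delta(a)=\sup_{|b-a|<\delta}|\rho'(b)-\rho'(a)|$,
$$n^{-1}\sum_{i,\mu}\Delta_{i\mu}^4\le n^{-1}\sum_{i,\mu}\omega_\delta(\sqrt n\,\bar H_{i\mu})^4+16\|\rho'\|_\infty^4\,\delta^{-2}\|H-\bar H\|^2 .$$
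The expectation of the first term is independent of the widths. It tends to zero with $\delta$, by (K) and dominated convergence. For fixed $\delta$, the second term is $o_P(1)$. This proves the claim.

For the local rule, $D_l(t)\approx\bar D_l(t)$ follows directly from (10). For BP, it holds at $l=L$, because $S$ is locally Lipschitz and $Z_L(t)^\top Z_L(t)\approx K_L(t,t)$. It then passes downward by the claim and (16).

So $E_l(t)\approx\bar E_l(t)$ for both algorithms, and hence $W_l(t+1)\approx\bar W_l(t+1)$. Induction on $t$ and the triangle inequality prove the comparison. Finally,
$$\|\nabla_l\|^2=\langle E_l^\top E_l,\,Z_{l-1}^\top Z_{l-1}\rangle\longrightarrow\kappa_l(t).\qquad∎$$

**Independent inputs imply (K).** Suppose $K_{l-1}$ is positive definite, as it is for $l=1$. Then $g_l$ has a positive density on $\mathbb R^{NT}$. The map $g_l\mapsto a_l$ shifts each time block by a function of earlier blocks, so it is a bijection preserving Lebesgue measure. Hence $a_l$ has a positive density, and its coordinates have no atoms.

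A linear relation among the coordinates of $\rho(a_l)$ would hold on all of $\mathbb R^{NT}$ by continuity. Varying one coordinate at a time shows that it is trivial, since $\rho$ is non-constant. Thus $K_l$ is positive definite, and induction applies.

### A.5 Proof of Proposition 3.7

All quantities are taken at time zero. Put $J=\rho_l'(H_l)$ and $E=E_{l+1}$, so that
$$\nabla_l=\bigl(J\odot W_{l+1}^\top E\bigr)Z_{l-1}^\top .$$

Given $Z_{k-1}$, the rows of $\sqrt{n_k}H_k$ are independent Gaussians with covariance $Z_{k-1}^\top Z_{k-1}$. Applying Chebyshev's inequality layer by layer shows that $Z_k^\top Z_k\to K_k(0,0)$ in probability. This limit is positive definite, by the preceding argument with $T=1$. Similarly,
$$n_l^{-1}\sum_iJ_{i\mu}^2\longrightarrow\mathbb E\,\rho'(g_{l,\mu})^2>0\qquad\text{for each }\mu.$$
We work on an event of probability tending to one on which these quantities are close to their limits. The positive constants $c_i$ below do not depend on the widths.

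Condition on the private randomness, on all $W_k$ with $k\ne l+1$, and on $H_{l+1}$. This fixes that event, as well as $U_l$, $J$, $E$ and all activities. Let $\Pi$ project onto the orthogonal complement of the columns of $Z_l$. Conditionally, $W_{l+1}$ is distributed as a fixed matrix plus $\Xi\Pi$, where $\Xi$ has independent $\mathcal N(0,1/n_{l+1})$ entries. Thus $\nabla_l-U_l$ is distributed as $v+\xi$, with $v$ fixed and
$$\xi=\bigl(J\odot\Pi\,\Xi^\top E\bigr)Z_{l-1}^\top$$
centered Gaussian. If $E=0$, then $\nabla_l=0$ and there is nothing to prove.

Otherwise let $\Sigma$ be the covariance of $\xi$. Since $\sum_i(1-\Pi_{ii})\le N$ and $J$ has bounded entries, for large $n_l$ we have
$$\operatorname{tr}\Sigma\ \ge\ \frac{\sigma_{\min}(Z_{l-1})^2}{n_{l+1}}\sum_{i,\mu}J_{i\mu}^2\,\Pi_{ii}\,\|E_{\cdot\mu}\|^2\ \ge\ c_1\frac{n_l}{n_{l+1}}\|E\|^2 .$$
The linear map $\Xi\mapsto\xi$ has norm at most $\|\rho'\|_\infty\|E\|\,\|Z_{l-1}\|$, so $\|\Sigma\|_{\rm op}\le c_2\|E\|^2/n_{l+1}$.

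The variable $\|v+\xi\|^2$ has mean $\|v\|^2+\operatorname{tr}\Sigma$ and variance
$$2\operatorname{tr}\Sigma^2+4v^\top\Sigma v\le4\|\Sigma\|_{\rm op}\bigl(\|v\|^2+\operatorname{tr}\Sigma\bigr).$$
By Chebyshev's inequality, it falls below $\tfrac12\operatorname{tr}\Sigma$ with probability at most $16\|\Sigma\|_{\rm op}/\operatorname{tr}\Sigma=O(1/n_l)$. Hence, with probability tending to one,
$$\|\nabla_l-U_l\|\ge c_3\sqrt{n_l/n_{l+1}}\;\|E\|.$$
The singular value estimate for $W_{l+1}$ gives, also with probability tending to one,
$$\|\nabla_l\|\le c_4\bigl(1+\sqrt{n_l/n_{l+1}}\bigr)\|E\|.$$
The proposition follows from $x/(1+x)\ge\tfrac12\min\{1,x\}$. ∎
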